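# Sums of Monotone Operators without Enlargements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein, Burachik and Yao proved that the sum of two non-enlargeable linear relations is non-enlargeable when the difference of their domains is closed. We study what such a sum can be without this hypothesis. On $\ell^p$ $(1<p<\infty)$ and on $L^p[0,1]$ $(1<p\le2)$, a maximally monotone linear relation is the sum of two non-enlargeable operators if and only if it is non-enlargeable or its domain has infinite codimension. In particular, every unbounded, densely defined, maximally monotone linear operator on a separable Hilbert space is such a sum. This characterization fails on the dual of the Gowers–Maurey space. However, on every infinite-dimensional Banach space, every maximally monotone linear relation with separable domain has the same enlargements as some sum of two non-enlargeable operators, one of them skew.

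## 1 Introduction

The $\varepsilon$-enlargement of a monotone operator [6] consists of the pairs that violate monotonicity against its graph by at most $\varepsilon$. The operator is non-enlargeable if no new pairs arise in this way. Such operators are very special. In a reflexive space, those whose domain has an interior point are the affine maps with skew linear part [5]. Without the interior point they are, up to translation, the adjoints of maximally monotone skew linear relations [14].

Borwein, Burachik and Yao [3] studied these operators in general Banach spaces. For maximally monotone linear relations $A,B$ such that
$$\operatorname{dom}A-\operatorname{dom}B\ \text{ is closed},\tag{1}$$
they proved the formula $F_{A+B}=F_A\Box_2F_B$ for the Fitzpatrick function of the sum, extending the reflexive case treated in [1]. They deduced that $A+B$ is non-enlargeable whenever $A$ and $B$ are.

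Some hypothesis is needed here. Bauschke, Wang and Yao [2] gave two pairs of linear operators for which the formula fails. In both cases the sum is a proper restriction of the zero operator, so it is not maximally monotone. Maximality of the sum does not repair the result either: add the normal cone operator of the first coordinate axis to the non-skew, non-enlargeable operator on $\ell^2$ in [3, Example 4.7].

Our aim is to show that, without (1), sums of non-enlargeable operators are essentially arbitrary. Let $T$ be a maximally monotone linear relation on a Banach space $X$.

* If $X$ is infinite-dimensional and $\operatorname{dom}T$ is separable, there are non-enlargeable $A,B$, with $B$ skew, such that $(A+B)_\varepsilon=T_\varepsilon$ for all $\varepsilon\ge0$ (Theorem 5.1).
* For a class of separable reflexive spaces containing $\ell^p$ $(1<p<\infty)$ and $L^p[0,1]$ $(1<p\le 2)$, an enlargeable $T$ is *equal* to a sum of two non-enlargeable operators if and only if $\operatorname{dom}T$ has infinite codimension (Theorem 5.4). So on these spaces the theorem of [3] is the only obstruction. For example, the negative Dirichlet Laplacian on $L^2$ is such a sum.
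* The last equivalence does not hold in all separable reflexive spaces (Example 5.7).

For reflexive spaces we also find the condition that exactly replaces (1) for non-enlargeable summands (Proposition 5.6). All of this concerns linear relations, and is independent of the recent counterexample to Rockafellar's sum conjecture [15].

The main tool is a construction of non-enlargeable extensions (Section 4). In Hilbert space, Theorem 4.3 amounts, through the Cayley transform [11], to extending a partially defined contraction to a coisometry. In Banach spaces we use an induction instead. Its basic inequality is a coarse form of Simons's quasidensity [13], and one step borrows the minimization argument used in proofs of the Brézis–Browder theorem [4, 13].

## 2 Technical Preliminaries

Let $X$ be a real Banach space. Put $Z:=X\times X^*$, with coordinate projections $\pi_1,\pi_2$. For $z=(x,x^*)$ and $w=(y,y^*)$, set
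$$\|z\|^2:=\|x\|^2+\|x^*\|^2,\qquad q(z):=\langle x,x^*\rangle,\qquad [z,w]:=\langle x,y^*\rangle+\langle y,x^*\rangle .$$
Then $q(z+w)=q(z)+[z,w]+q(w)$ and $|q(z)|\le\frac12\|z\|^2$. The map $z\mapsto[z,\cdot\,]$ is an isometry of $Z$ into $Z^*$, and it is onto when $X$ is reflexive. Following [14], for $M\subseteq Z$ we write
$$M^\vdash:=\{z\in Z\mid [z,m]=0\ \ \forall m\in M\}.$$

A linear subspace of $Z$ is *monotone* if $q\ge0$ on it, and *skew* if $q=0$ on it. If $z,w$ lie in a subspace on which $q$ does not change sign, the Cauchy–Schwarz inequality gives
$$|[z,w]|\le \|w\|\sqrt{2|q(z)|}.\tag{2}$$
If $X$ is reflexive and $M$ is a closed subspace, then
$$M^{\vdash\vdash}=M,\qquad \operatorname{dist}(z,M^\vdash)=\sup\{[z,m]\mid m\in M,\ \|m\|\le1\}.\tag{3}$$

An operator $A\colon X\rightrightarrows X^*$ is a *linear relation* if its graph $\operatorname{gra}A$ is a subspace. In that case $(\operatorname{gra}A)^\vdash=\operatorname{gra}(-A^*)\cap Z$. We write $A\subseteq B$ for inclusion of graphs. Sums are pointwise: $(A+B)x:=Ax+Bx$.

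For a monotone $A$ with nonempty graph, the *Fitzpatrick function* and the *enlargements* are given by
$$F_A(z):=\sup_{a\in\operatorname{gra}A}\big([z,a]-q(a)\big),\qquad \operatorname{gra}A_\varepsilon:=\{z\mid F_A(z)\le q(z)+\varepsilon\}.$$
We call $A$ *non-enlargeable* if $A_\varepsilon=A$ for every $\varepsilon\ge0$. The partial inf-convolution is
$$(F_1\Box_2F_2)(x,x^*):=\inf_{y^*\in X^*}\big(F_1(x,x^*-y^*)+F_2(x,y^*)\big).$$

The indicator function of a set $C$ is $\iota_C$. For a closed subspace $Y\subseteq X$, the normal cone operator $N_Y$ has graph $Y\times Y^\perp$. Codimension is meant algebraically. The domain of a maximally monotone linear relation is a continuous linear image of a Banach space, so it is closed whenever it has finite codimension.

## 3 Auxiliary results

**Fact 3.1 (Fitzpatrick).** (See [7].) If $A$ is monotone, then $F_A=q$ on $\operatorname{gra}A$. If $A$ is maximally monotone, then $F_A\ge q$, with equality exactly on $\operatorname{gra}A$.

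**Fact 3.2.** (See [3, Facts 3.12 and 3.22, Corollary 3.24].) A monotone operator $A$ with nonempty graph is non-enlargeable if and only if $F_A=q+\iota_{\operatorname{gra}A}$. In that case $A$ is maximally monotone and its graph is affine.

**Fact 3.3 (Svaiter).** (See [14, Lemmas 2.1, 2.3 and 3.1] and [3, Theorem 4.1].) Let $M$ be the graph of a maximally monotone linear relation $A$.

1. We have $q\le0$ on $M^\vdash$, and $M\cap M^\vdash=\{m\in M\mid q(m)=0\}$.
2. If $A$ is non-enlargeable, then $M^\vdash\subseteq M$. The converse holds when $X$ is reflexive.
3. If $L\subseteq Z$ is a skew subspace and $L^\vdash$ is monotone, then $L^\vdash$ is the graph of a non-enlargeable operator.

**Fact 3.4 (Borwein–Burachik–Yao).** (See [3, Theorems 5.4 and 5.6].) Let $A,B$ be maximally monotone linear relations satisfying (1). Then $F_{A+B}=F_A\Box_2F_B$. If $A$ and $B$ are non-enlargeable, so is $A+B$.

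**Fact 3.5 (Brézis–Browder).** (See [4].) On a reflexive space, the adjoint of a maximally monotone linear relation is maximally monotone.

**Fact 3.6.** (See [10, Propositions 2.c.4 and 2.c.10].)

1. If a bounded operator between Banach spaces is not an isomorphism on any closed subspace of finite codimension, then it is compact on some closed infinite-dimensional subspace.
2. The sum of a Fredholm operator and a strictly singular operator is Fredholm.

We say that $X$ has **property (H)** if $X$ is separable and reflexive, and every closed infinite-dimensional subspace of $X^*$ contains a subspace that is complemented in $X^*$ and isomorphic to $\ell^r$ for some $1<r<\infty$.

**Fact 3.7 (Pełczyński, Kadec–Pełczyński).** (See [10, Proposition 2.a.2] and [9].) The spaces $\ell^p$ $(1<p<\infty)$ and $L^p[0,1]$ $(1<p\le2)$ have property (H).

**Fact 3.8 (Gowers–Maurey).** (See [8].) There is a real reflexive Banach space with a normalized Schauder basis on which every bounded operator has the form $\lambda\operatorname{Id}+W$ with $W$ strictly singular.

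**Remark 3.9.** Let $A,B$ be non-enlargeable. By Fact 3.2,
$$F_A\Box_2F_B=q+\iota_{\operatorname{gra}(A+B)}.\tag{4}$$
If $0\in(A+B)0$, choose $a^*\in A0$ with $-a^*\in B0$. Then $A-a^*$ and $B+a^*$ are non-enlargeable linear relations with the same sum as $A$ and $B$.

The next lemma lets us work in a closed subspace $Y$ of $X$. The *lift* of $A\colon Y\rightrightarrows Y^*$ is the operator $\widehat A\colon X\rightrightarrows X^*$ with graph $\{(y,x^*)\in Y\times X^*\mid x^*|_Y\in Ay\}$.

**Lemma 3.10.** *Lifting commutes with sums, and it preserves monotonicity, skewness, non-enlargeability and equality of Fitzpatrick functions. If $T$ is a maximally monotone linear relation and $Y=\overline{\operatorname{dom}T}$, then $T0=Y^\perp$, and $T$ is the lift of a single-valued, densely defined, maximally monotone linear operator on $Y$.*

*Proof.* By the Hahn–Banach theorem, lifting commutes with sums. For the same reason, $F_{\widehat A}(x,x^*)$ equals $F_A(x,x^*|_Y)$ if $x\in Y$, and $+\infty$ otherwise. This gives the first assertion.

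For the second, $Y^\perp\subseteq T0$ by maximality, and $T0\subseteq Y^\perp$ by (2). Hence $T$ is the lift of a single-valued operator on $Y$. That operator is maximal, since a proper monotone extension of it would lift to one of $T$. ∎

In particular, $N_Y$ is skew and non-enlargeable, being the lift of the zero operator.

## 4 Non-Enlargeable Extensions

By Fact 3.3(3), we must build skew subspaces $L$ so large that $L^\vdash$ is monotone. The next two lemmas do this one vector at a time.

**Lemma 4.1.** *Let $P$ be a closed monotone subspace of $Z$. Assume that either*

*(a) $\dim X=\infty$ and $\dim P<\infty$, or*

*(b) $X$ is reflexive and $P$ is not maximally monotone.*

*Then for every $z\in Z$ there exists $n\in P^\vdash$ such that $q(n)=0$ and $\|z-n\|^2\le324\,q(z-n)$.*

*Proof.* *Step 1: there is a nonzero $p\in P^\vdash$ with $q(p)\ge\frac18\|p\|^2$.*

In case (a), choose a finite set $\Phi$ in the unit ball of $X^*$ such that $\max_{\varphi\in\Phi}|\langle e,\varphi\rangle|\ge\frac12\|e\|$ for all $e\in\pi_1P$. Let $v$ be a unit vector annihilated by $\Phi$ and by $\pi_2P$. Then
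$$\|v-e\|\ge\max\{\tfrac12\|e\|,\,1-\|e\|\}\ge\tfrac13,\qquad\forall e\in\pi_1P.$$
Hence there is a unit vector $v^*\in(\pi_1P)^\perp$ with $\langle v,v^*\rangle\ge\frac13$. Take $p:=(v,v^*)$.

In case (b), take $z_0\notin P$ monotonically related to $P$. On $z_0+P$, the function $q$ is convex, continuous and nonnegative. So $\frac12\|\cdot\|^2+q$ attains its minimum over $z_0+P$ at some $y\ne0$. The optimality condition provides a subgradient $[y',\cdot\,]$ of $\frac12\|\cdot\|^2$ at $y$ such that $p:=y+y'\in P^\vdash$. Since $[y,y']=\|y\|^2=\|y'\|^2$, we get
$$q(p)=q(y)+\|y\|^2+q(y')\ge\tfrac12\|y\|^2\ge\tfrac18\|p\|^2 .$$
In particular $q(p)>0$, so $p\neq0$.

*Step 2: duality.* Put $h(y):=[z,y]-q(z)$. In both cases, every element of $Z^*$ that vanishes on $P^\vdash$ has the form $[m,\cdot\,]$ with $m\in P$. Fenchel's duality theorem [12] therefore gives
$$\begin{aligned}\inf_{y\in z+P^\vdash}\big(\tfrac12\|y\|^2-h(y)\big)&=\max_{m\in P}\big(q(z)-[z,m]-\tfrac12\|z-m\|^2\big)\\&=\max_{m\in P}\big(q(z-m)-\tfrac12\|z-m\|^2-q(m)\big)\le0 .\end{aligned}$$
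Suppose that the maximum is $0$ and is attained at $m$. Then $q(m)=0$ and $\|z-m\|^2=2q(z-m)$. By (2), $m\in P^\vdash$, so $n:=m$ will do.

Otherwise there is $y_0\in z+P^\vdash$ with $\frac12\|y_0\|^2<h(y_0)$.

*Step 3: correction.* The vector $w:=z-y_0$ lies in $P^\vdash$, and $q(w)=q(y_0)-h(y_0)<0$. So the equation $q(w+tp)=0$ has one positive and one negative root. Choose a root $t$ with $t[z,p]\le0$, and put
$$n:=w+tp,\qquad y:=z-n=y_0-tp,\qquad a:=\|y_0\|,\qquad b:=\|tp\|.$$
Since $q(n)=0$, we have
$$q(y)=h(y)=h(y_0)-t[z,p]\ge\tfrac12a^2.$$
We also have
$$q(y)\ge-\tfrac12a^2-ab+\tfrac18b^2\ge-\tfrac92a^2+\tfrac1{16}b^2 .$$
Thus $a^2\le2q(y)$ and $b^2\le160\,q(y)$. Hence $\|y\|^2\le2a^2+2b^2\le324\,q(y)$. ∎

For $\delta>0$, we say that $n$ is *$\delta$-adapted* to $z'$ if $q(n)=0$ and $\|z'-n\|^2<324\,q(z'-n)+\delta$.

**Lemma 4.2.** *If $n$ is $\delta$-adapted to $z'$ and $[z,n]=0$, then $q(z)\ge-82\|z-z'\|^2-\delta$.*

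*Proof.* Let $s:=\|z'-n\|$ and $d:=\|z-z'\|$. Then
$$q(z)=q(z-n)\ge q(z'-n)-ds-\tfrac12d^2\ge\tfrac{1}{324}s^2-ds-\tfrac12d^2-\delta\ge-82d^2-\delta.\qquad∎$$

We say that a closed monotone subspace has *infinite deficiency* if it has infinite codimension in every maximally monotone subspace containing it.

**Theorem 4.3 (Extension).** *Let $X$ be separable and reflexive. Every closed monotone subspace $P\subseteq Z$ of infinite deficiency is contained in the graph of a non-enlargeable linear relation.*

*Proof.* Let $(z_k)$ be a dense sequence in $Z$, and set $P_0:=P$. Suppose that $P_{k-1}$ is a closed monotone subspace containing $P$ with finite codimension. It is not maximal, so Lemma 4.1(b) gives $n_k\in P_{k-1}^\vdash$ that is $\delta$-adapted to $z_k$ for every $\delta>0$. The subspace $P_k:=P_{k-1}+\mathbb Rn_k$ is again closed and monotone.

The span $L$ of the vectors $n_k$ is skew, and $P\subseteq L^\vdash$. For $z\in L^\vdash$, Lemma 4.2 gives $q(z)\ge-82\inf_k\|z-z_k\|^2=0$. Now apply Fact 3.3(3). ∎

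The next result does not need reflexivity. It builds two extensions at once, together with a skew perturbation.

**Proposition 4.4.** *Let $X$ be separable and infinite-dimensional. Let $D\subseteq X$ be a subspace of at most countable dimension, let $D_0\subseteq D$ be a finite-dimensional subspace, and let $S\colon D\to X^*$ be linear and monotone. Then there are a skew linear map $K\colon D\to X^*$ vanishing on $D_0$, and non-enlargeable linear relations $A,B$ with $B$ skew, such that*
$$S-K\subseteq A\qquad\text{and}\qquad K\subseteq B.$$

*Proof.* For $j\in\mathbb N$, put $\|(x,x^*)\|_j^2:=j\|x\|^2+j^{-1}\|x^*\|^2$. This norm comes from the equivalent norm $\sqrt j\,\|\cdot\|$ on $X$, so Lemmas 4.1 and 4.2 apply to it. Fix a countable dense set $\Delta\subseteq X$. Let $(u_k,j_k)_{k\in\mathbb N}$ list each element of $\Delta\times\mathbb N$ infinitely often. Then
$$\liminf_{k\to\infty}\|z-(u_k,0)\|_{j_k}=0,\qquad\forall z\in Z.\tag{5}$$
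Let $(d_k)$ be a sequence spanning $D$, and put $\rho(x,x^*):=(x,-x^*)$.

At every moment of the construction we have a finite-dimensional subspace $D'\subseteq D$, a skew linear map $K\colon D'\to X^*$, and finite-dimensional skew subspaces $L_A,L_B\subseteq Z$. They satisfy:

(i) $\operatorname{gra}(S|_{D'}-K)\subseteq L_A^\vdash$ and $\operatorname{gra}K\subseteq L_B^\vdash$;

(ii) the map $(d,a,b)\mapsto d+\pi_1a+\pi_1b$ is injective on $D\times L_A\times L_B$.

We start with $D'=D_0$, $K=0$ and $L_A=L_B=\{0\}$. Stage $k$ consists of four moves.

*Move 1.* By (i), the finite-dimensional subspace $P:=L_A+\operatorname{gra}(S|_{D'}-K)$ is monotone. Lemma 4.1(a) gives $n=(v,v^*)\in P^\vdash$ that is $\frac1k$-adapted to $(u_k,0)$ for the norm $\|\cdot\|_{j_k}$.

The subspace $E:=D+\pi_1L_A+\pi_1L_B$ has at most countable dimension. By Baire's theorem, some $e\notin E$ is annihilated by $v^*$ and by $\pi_2P$. For small $s$, the vector $n+(se,0)$ still lies in $P^\vdash$ and is still $\frac1k$-adapted. Its first coordinate lies in $E$ for at most one value of $s$. So we may assume that $v\notin E$. Replace $L_A$ by $L_A+\mathbb Rn$. This subspace is skew, and (i) and (ii) persist.

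*Move 2.* Do the same with the skew subspace $P:=L_B+\operatorname{gra}K$, and adjoin the resulting vector to $L_B$.

*Move 3.* Apply the same procedure to the skew subspace $\rho(L_B+\operatorname{gra}K)$. If it produces $n$, adjoin $\rho n$ to $L_B$.

*Move 4.* If $d:=d_k\notin D'$, extend $K$ linearly to $D'+\mathbb Rd$ by choosing $Kd\in X^*$ such that
$$\begin{aligned}
\langle d,Kd\rangle&=0,\\
\langle d',Kd\rangle&=-\langle d,Kd'\rangle &&\forall d'\in D',\\
\langle a,Kd\rangle&=\langle a,Sd\rangle+\langle d,a^*\rangle&&\forall(a,a^*)\in L_A,\\
\langle b,Kd\rangle&=-\langle d,b^*\rangle&&\forall(b,b^*)\in L_B.
\end{aligned}$$
By (ii), these conditions prescribe linear functionals on independent finite-dimensional subspaces. So they can be met. The first two keep $K$ skew, and the last two preserve (i).

Taking unions over all stages, we obtain $K\colon D\to X^*$ and skew subspaces $L_A,L_B$ satisfying (i). By Moves 1 and 2, Lemma 4.2 and (5), we have $q\ge0$ on $L_A^\vdash$ and on $L_B^\vdash$. In the same way, Move 3 gives $q(\rho z)\ge0$ for $z\in L_B^\vdash$. Hence $L_B^\vdash$ is skew.

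By Fact 3.3(3), the relations with graphs $L_A^\vdash$ and $L_B^\vdash$ are as required. ∎

## 5 Sums of operators

We begin with the result for general Banach spaces.

**Theorem 5.1.** *Let $X$ be infinite-dimensional, and let $T\colon X\rightrightarrows X^*$ be a maximally monotone linear relation with separable domain. Then there are non-enlargeable linear relations $A,B$, with $B$ skew, such that*
$$A+B\subseteq T\qquad\text{and}\qquad F_{A+B}=F_T .$$
*Hence $(A+B)_\varepsilon=T_\varepsilon$ for all $\varepsilon\ge0$, and $T$ is the only maximally monotone extension of $A+B$.*

*If $\operatorname{gra}T$ is separable, we may also require $\operatorname{gra}(A+B)$ to be norm dense in $\operatorname{gra}T$. If $\operatorname{dom}T$ is finite-dimensional, we may require $A+B=T$.*

*Proof.* *Case 1: $D:=\operatorname{dom}T$ is finite-dimensional.* Let $S\colon D\to X^*$ be a linear selection of $T$. Apply Proposition 4.4, with $D_0=D$, in a separable infinite-dimensional closed subspace containing $D$. Lifting the result gives a non-enlargeable linear relation $A\supseteq S$.

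Since $T0=D^\perp$, the monotone operator $A+N_D$ extends $T$. By maximality, $A+N_D=T$.

*Case 2: $\operatorname{dom}T$ is infinite-dimensional.* By Lemma 3.10, we may assume that $X$ is separable and that $T$ is single-valued and densely defined.

Give $Z\times\mathbb R$ the product of the norm, weak\* and usual topologies. It is a countable union of separable metrizable subspaces, so each of its subsets is Lindelöf. The set $\{(z,t)\mid F_T(z)>t\}$ is the union of the open sets
$$\{(z,t)\mid[z,m]-q(m)>t\},\qquad m\in\operatorname{gra}T,$$
and therefore of countably many of them. Hence there is a subspace $D\subseteq\operatorname{dom}T$ of countable dimension such that $S:=T|_D$ satisfies $F_S=F_T$. If $\operatorname{gra}T$ is separable, enlarge $D$ so that $\operatorname{gra}S$ is dense in it. By the Hahn–Banach theorem, this density is preserved by lifting.

Take $A,B$ from Proposition 4.4. Then $A+B$ is monotone and extends $S$, so $F_{A+B}\ge F_T$. On $\operatorname{gra}(A+B)$ we thus have $F_T\le F_{A+B}=q$. By Fact 3.1, $A+B\subseteq T$, which gives $F_{A+B}\le F_T$.

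The assertions about enlargements and extensions follow from $F_{A+B}=F_T$ and Fact 3.1. ∎

**Corollary 5.2.** *For a Banach space $X$, the following are equivalent.*

1. *$X$ is finite-dimensional.*
2. *$F_{A+B}=F_A\Box_2F_B$ whenever $A$, $B$ and $A+B$ are maximally monotone linear relations.*
3. *$A+B$ is non-enlargeable whenever $A,B$ are non-enlargeable linear relations and $A+B$ is maximally monotone.*

*Proof.* Fact 3.4 shows that the first statement implies the second. By (4) and Fact 3.2, the second implies the third.

Now let $\dim X=\infty$, and choose $u,u^*$ with $\langle u,u^*\rangle=1$. Let $T$ be the lift of the operator $tu\mapsto tu^*|_{\mathbb Ru}$ on $\mathbb Ru$. It is maximally monotone. It is enlargeable, because $F_T(0,u^*)=\frac14$ and $u^*\notin T0$. By Theorem 5.1, it is the sum of two non-enlargeable linear relations. ∎

To obtain $A+B=T$ for an unbounded operator $T$, we need a skew perturbation defined on all of $\operatorname{dom}T$.

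**Proposition 5.3.** *Let $X$ have property (H). Let $T\colon D\to X^*$ be a maximally monotone linear operator whose domain $D$ is dense in $X$ and different from $X$. Then there is a skew linear map $K\colon D\to X^*$ such that the graphs of $\frac12T+K$ and $\frac12T-K$ are closed monotone subspaces of infinite deficiency.*

*Proof.* Equip $D$ with the complete norm $\|x\|_T:=\|(x,Tx)\|$. For $\varphi\in X^*$, put
$$|\varphi|_T:=\sup\{|\langle x,\varphi\rangle|\mid x\in D,\ \|x\|_T\le1\}.$$

*Step 1: a complemented sequence.* The inclusion $D\to X$ does not have closed range, so neither does its adjoint $X^*\to D^*$. By Fact 3.6(1), the adjoint is compact on a closed infinite-dimensional subspace.

By (H), this subspace contains a sequence $(\varphi_n)$ that is equivalent to the unit vector basis of some $\ell^r$, $1<r<\infty$, and whose closed span is complemented in $X^*$. The sequence is weakly null, so
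$$|\varphi_n|_T\to0.\tag{6}$$
Write a projection onto the closed span as $\Pi f=\sum_n\langle y_n,f\rangle\varphi_n$, where $y_n\in X$ and $\langle y_n,\varphi_m\rangle=\delta_{nm}$. The sequence $(y_n)$ is weakly null, because $(\langle y_n,f\rangle)_n\in\ell^r$ for every $f\in X^*$.

For a strictly increasing map $\sigma\colon\mathbb N\to2\mathbb N$, define a bounded operator on $X^*$ by
$$Uf:=\sum_n\langle y_n,f\rangle\varphi_{\sigma(n)}.$$
Consider the equivalent norm $\|(\langle y_n,f\rangle)_n\|_r+\|f-\Pi f\|$ on $X^*$. The operator $U$ acts isometrically on the $\ell^r$ component and annihilates the other one. So $\operatorname{Id}\pm2U$ do not decrease this norm. Hence there is $\kappa>0$, independent of $\sigma$, such that
$$\|(\operatorname{Id}\pm2U)f\|\ge\kappa\|f\|,\qquad\forall f\in X^*.$$

*Step 2: the perturbation.* Since $T$ is closed and densely defined and $X$ is reflexive, $\operatorname{dom}T^*$ is dense in $X$. Choose $y_n'\in\operatorname{dom}T^*$ with
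$$\|y_n'-y_n\|\,\sup_m\|\varphi_m\|\le2^{-n}\kappa/8,$$
and put $\psi_n:=T^*y_n'$. Then use (6) to choose $\sigma$ so that $|\varphi_{\sigma(n)}|_T\|\psi_n\|\le2^{-n}\kappa/8$ for all $n$. For $x\in D$, define
$$Kx:=\sum_n\big(\langle x,\psi_n\rangle\varphi_{\sigma(n)}-\langle x,\varphi_{\sigma(n)}\rangle\psi_n\big).$$
Because $\langle x,\psi_n\rangle=\langle y_n',Tx\rangle$, the series converges and $K=UT+R$, where
$$Rx:=\sum_n\big(\langle y_n'-y_n,Tx\rangle\varphi_{\sigma(n)}-\langle x,\varphi_{\sigma(n)}\rangle\psi_n\big).$$
The operator $R\colon D\to X^*$ is compact and has norm at most $\kappa/4$. Every term of the series for $Kx$ vanishes at $x$, so $K$ is skew.

Fix a sign, and put
$$S:=\tfrac12T\pm K=\tfrac12(\operatorname{Id}\pm2U)T\pm R.$$
Then $S$ is monotone and bounded on $(D,\|\cdot\|_T)$, and $\|Sx\|\ge\frac\kappa4(\|Tx\|-\|x\|)$. So the graph norms of $S$ and $T$ are equivalent, and $P:=\operatorname{gra}S$ is closed.

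*Step 3: the deficiency.* For odd $m$, set
$$u_m:=\sum_{k\ge0}(\mp\tfrac12)^k\,y_{\sigma^k(m)},\qquad w_m:=(u_m,0).$$
Since $\sigma^k(m)\ge m$, the sequence $(u_m)$ is weakly null. Also $\langle u_m,\varphi_m\rangle=1$.

We have $\langle y_m,Uf\rangle=0$ and $\langle y_{\sigma(n)},Uf\rangle=\langle y_n,f\rangle$. Hence $u_m$ annihilates the range of $\operatorname{Id}\pm2U$, and therefore
$$[w_m,(x,Sx)]=\pm\langle u_m,Rx\rangle,\qquad\forall x\in D.$$
As $R$ is compact, $[w_m,\cdot\,]\to0$ uniformly on the unit ball of $P$.

Suppose that $M=P\oplus E$ is maximally monotone for some finite-dimensional subspace $E$. Since $(w_m)$ is weakly null, $[w_m,\cdot\,]\to0$ uniformly on the unit ball of $M$. By (3), there are $l_m\in M^\vdash$ with $\|w_m-l_m\|\to0$. Since $q(w_m)=0$, it follows that $q(l_m)\to0$.

By Fact 3.3(1), $q\le0$ on $M^\vdash$. Applying (2) and (3) to $M^\vdash$, we get
$$\operatorname{dist}(l_m,M)\le\sqrt{2|q(l_m)|}\to0 .$$
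So there are $w_m'\in M$ with $\|w_m-w_m'\|\to0$. The sequence $(w_m')$ is weakly null, so its components in $E$ tend to zero in norm. Thus $\operatorname{dist}(w_m,P)\to0$.

We obtain $x_m\in D$ with $\|x_m-u_m\|\to0$ and $\|Sx_m\|\to0$. The first limit gives $\langle x_m,\varphi_m\rangle\to1$. On the other hand, $(x_m)$ is bounded for $\|\cdot\|_T$, so (6) gives $\langle x_m,\varphi_m\rangle\to0$. This contradiction shows that $P$ has infinite deficiency. ∎

We can now prove the main result.

**Theorem 5.4 (Sums of two non-enlargeable operators).** *Let $X$ have property (H), for instance $X=\ell^p$ with $1<p<\infty$ or $X=L^p[0,1]$ with $1<p\le2$. Let $T\colon X\rightrightarrows X^*$ be a maximally monotone linear relation. Then $T$ is the sum of two non-enlargeable operators if and only if $T$ is non-enlargeable or $\operatorname{dom}T$ has infinite codimension in $X$.*

*Proof.* "$\Rightarrow$": Let $T=A+B$ with $A,B$ non-enlargeable. By Remark 3.9, we may assume that they are linear. Suppose that $\operatorname{dom}T$ has finite codimension. Then it is closed, and so is the larger subspace $\operatorname{dom}A-\operatorname{dom}B$. By Fact 3.4, $T$ is non-enlargeable.

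"$\Leftarrow$": If $T$ is non-enlargeable, write $T=T+0$. So assume that $\operatorname{dom}T$ has infinite codimension, and put $Y:=\overline{\operatorname{dom}T}$. It suffices to find non-enlargeable $A,B$ with $T\subseteq A+B$, because $A+B$ is monotone and $T$ is maximal.

*Case 1: $Y$ has finite codimension.* Then $\operatorname{dom}T\ne Y$. Moreover, $Y^*$ is isomorphic to a closed subspace of $X^*$, so $Y$ has property (H). By Lemma 3.10, we may assume that $Y=X$ and that $T$ is single-valued.

Proposition 5.3 and Theorem 4.3 give non-enlargeable linear relations $A\supseteq\frac12T+K$ and $B\supseteq\frac12T-K$. Then $T\subseteq A+B$.

*Case 2: $Y$ has infinite codimension.* By (H), there is a topological decomposition $X^*=V\oplus V'$ with $V\subseteq Y^\perp$ and $\dim V=\infty$. Put $P:=\operatorname{gra}T\cap(X\times V')$. This subspace is closed and monotone. Since $T0=Y^\perp$, we have
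$$\operatorname{gra}T=P\oplus(\{0\}\times V).$$

Suppose that $P$ has finite codimension in a maximally monotone subspace $M$. Then $\pi_1M$ lies in the sum of $Y$ and a finite-dimensional space, so $V_0:=V\cap(\pi_1M)^\perp$ is infinite-dimensional. By maximality, $\{0\}\times V_0\subseteq M$. But this subspace meets $P$ only at the origin, which is a contradiction.

Hence $P$ has infinite deficiency. By Theorem 4.3, $P\subseteq\operatorname{gra}A$ for some non-enlargeable linear relation $A$. Then $T\subseteq A+N_Y$. ∎

**Corollary 5.5.** *Let $X$ have property (H), for instance a separable Hilbert space. A densely defined, maximally monotone linear operator $T$ is the sum of two non-enlargeable operators if and only if it is unbounded or skew.*

*Proof.* If $T$ is unbounded, its domain is not closed, so it has infinite codimension. If $T$ is bounded, its domain is $X$, and it is non-enlargeable exactly when it is skew [3, Proposition 4.13]. Now apply Theorem 5.4. ∎

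In every decomposition $T=A+B$ above, (4) shows that $F_A\Box_2F_B=q+\iota_{\operatorname{gra}T}$. This is the largest member of the Fitzpatrick family of $T$, whereas $F_{A+B}=F_T$ is the smallest [3, Corollary 3.17]. So the two sides of the formula in Fact 3.4 are as far apart as that family permits.

In reflexive spaces, the adjoints decide whether the sum stays non-enlargeable.

**Proposition 5.6.** *Let $X$ be reflexive, and let $A,B$ be non-enlargeable linear relations. Then $A+B$ is non-enlargeable if and only if both $A+B$ and $A^*+B^*$ are maximally monotone.*

*Proof.* Either condition makes $T:=A+B$ maximally monotone, so we assume this. Let $M:=\operatorname{gra}T$.

By Fact 3.3, the zeros of $q$ on $\operatorname{gra}A$ form $\operatorname{gra}(-A^*)$, and likewise for $B$. Since $q\ge0$ on both graphs, the zeros of $q$ on $M$ form $\operatorname{gra}(-A^*-B^*)$. Thus
$$\operatorname{gra}(-A^*-B^*)=M\cap M^\vdash\subseteq M^\vdash=\operatorname{gra}(-T^*).$$
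By Fact 3.3(2), $T$ is non-enlargeable if and only if $A^*+B^*=T^*$. Since $T^*$ is maximally monotone by Fact 3.5, this holds if and only if $A^*+B^*$ is maximally monotone. ∎

### 5.1 A limiting example

Property (H) cannot be omitted from Theorem 5.4. The same example shows that the inclusion in Theorem 5.1 cannot always be made an equality.

**Example 5.7.** Let $G$ be the space of Fact 3.8, with normalized basis $(g_n)$ and coordinate functionals $(e_n)$. Put $X:=G^*$, so that $X^*=G$. Define
$$Q\colon G\to X\colon f\mapsto\sum_n4^{-n}\langle e_n,f\rangle e_n,\qquad T:=Q^{-1}.$$
Then $T$ is a symmetric, maximally monotone linear operator whose domain is dense and has infinite codimension. It is not the sum of two non-enlargeable operators.

*Proof.* The operator $Q$ is compact, injective, symmetric and monotone. Since $G$ is reflexive, the stated properties of $T$ follow. Consider the Euclidean norm $|f|:=\langle Qf,f\rangle^{1/2}$ on $G$.

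Suppose that $T=A+B$ with $A,B$ non-enlargeable. By Remark 3.9, we may assume that they are linear. Their domains are dense, so they are single-valued. By the closed graph theorem, $AQ$ and $BQ$ are bounded operators on $G$, and their sum is $\operatorname{Id}$. Hence
$$AQ=\lambda\operatorname{Id}+W,\qquad BQ=(1-\lambda)\operatorname{Id}-W,$$
with $W$ strictly singular.

*Claim: if $\lambda\ne0$, then $\langle Qf,AQf\rangle=0$ on a closed subspace $E\subseteq G$ of finite codimension.*

Let $M:=\operatorname{gra}A$, and define $\Gamma\colon G\to M$ by $\Gamma f:=(Qf,AQf)$. By Fact 3.6(2), the range of $AQ$ has finite codimension. By (2), $\ker A$ annihilates this range, so $\ker A$ is finite-dimensional. It follows that $\Gamma(G)$ has finite codimension in $M$.

Recall that $M^\vdash\subseteq M$. The induced map $\widetilde\Gamma\colon G\to M/M^\vdash$ has range of finite codimension, and hence closed range. By (2) and (3),
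$$\|\widetilde\Gamma f\|^2\le2q(\Gamma f)\le2\|AQ\|\,\|f\|\,\|Qf\|.$$
Since $Q$ is compact, so is $\widetilde\Gamma$. Thus $\widetilde\Gamma$ has finite rank, and $E:=\ker\widetilde\Gamma$ proves the claim.

If $\lambda\notin\{0,1\}$, the claim applies to both $A$ and $B$. Then $|f|=0$ on a subspace of finite codimension, which is absurd. So, exchanging $A$ and $B$ if necessary, we may assume that $\lambda=1$.

For $f\in E$ we now have $|f|^2=-\langle Qf,Wf\rangle\le|f|\,|Wf|$, and so $|f|\le|Wf|$. Let $d$ be the codimension of $E$. The subspace $E_k:=\bigcap_{i=0}^{k-1}W^{-i}(E)$ has codimension at most $dk$, and
$$|f|\le|W^kf|\le\|Q\|^{1/2}\|W^kf\|,\qquad\forall f\in E_k.\tag{7}$$

For complex $\mu\ne0$, the real operator $(W-\mu)(W-\bar\mu)$ is Fredholm by Fact 3.6(2). So the complexification of $W$ is a Riesz operator. Fix $0<\theta<2^{-d}$, and split off the finitely many eigenvalues of modulus at least $\theta$. This gives a closed subspace $E'\subseteq G$ of finite codimension $s$ and a constant $C$ such that
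$$\|W^kf\|\le C\theta^k\|f\|,\qquad\forall f\in E',\ \forall k\in\mathbb N.$$

Put $m:=dk+s+1$, and choose a unit vector $f\in E_k\cap E'\cap\operatorname{span}\{g_1,\dots,g_m\}$. Some coordinate of $f$ has modulus at least $1/m$, so $|f|\ge2^{-m}/m$. Together with (7), this gives
$$\frac{2^{-(dk+s+1)}}{dk+s+1}\le C\|Q\|^{1/2}\,\theta^k,\qquad\forall k\in\mathbb N.$$
This fails for large $k$, because $\theta<2^{-d}$. ∎

**Remark 5.8.** We have not determined all the spaces on which the conclusion of Theorem 5.4 holds. In particular, the theorem does not cover $L^p[0,1]$ for $p>2$.
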